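# Near-Linear-Size Strong Formulations for Islanding and Restoration of Planar and Nearly Planar Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimization models for islanding and restoration require every energized island to contain an energized generator. The standard formulations of this requirement are either small and weak, or strong and at least quadratic in size. We show that this trade-off disappears, up to logarithmic factors, on networks that are close to planar. If an $n$-bus network has bounded genus after $a$ buses are deleted, we give a formulation of size $O((a+1)^2n\log^3n)$ that is at least as strong as the exponential cut-set formulation. If the network is planar, size $O(n\log^2n)$ suffices to describe exactly both the cut-set relaxation and the stronger directed cut-set relaxation. These bounds count variables, constraints and nonzeros, apart from a term linear in the numbers of branches and generators. Generators may be placed anywhere, and the status of every component is a variable.

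**Index Terms**—Controlled Islanding, Power System Restoration, Mixed Integer Programming, Extended Formulations, Planar Graphs

## I. INTRODUCTION

Mixed integer programs are widely used to plan switching actions in power networks. Two examples are Intentional Controlled Islanding (ICI) and Black Start Allocation (BSA). Both need the *island energization* (IE) constraint: an energized bus must be joined to an energized generator by energized branches.

Patsakis, Rajan, Aravena and Oren [1] compare three formulations of this constraint. The single-commodity flow formulation $F_1$ has linear size, the multi-commodity flow formulation $F_2$ has at least quadratic size, and the cut-set formulation $F_3$ has exponential size. They prove that $F_2$ and $F_3$ have the same linear programming (LP) relaxation and that $F_1$ is strictly weaker. A further exponential family of inequalities is given in [2]. Directing the branches strengthens such models, as is well known for Steiner trees [3], [4], and directed forests have been applied to ICI [5]. The compact form of the directed cuts still uses one flow per bus.

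Smaller strong formulations are known when all nodes must be covered. Spanning trees and connected partitions of planar graphs have ideal formulations of linear size [6], [7]. For spanning trees, size $O(n^{3/2})$ suffices on a fixed surface [8] and in every proper minor-closed class [9]. These results do not apply when bus statuses are variables. We know of no earlier subquadratic formulation of the IE constraint that is as strong as $F_3$, even for planar networks.

For a network with buses $N$, branches $E$ and generators $G$, our contributions are the following:

1) Suppose that deleting a set $A$ of buses leaves a network of bounded genus. We give a formulation that is at least as strong as $F_2$ and $F_3$ and has size $O((|A|+1)^2|N|\log^3|N|+|E|+|G|)$ (Proposition 1).
2) For planar networks, we describe exactly the relaxations of $F_3$ and of its directed version in size $O(|N|\log^2|N|+|E|+|G|)$. The directed bound can exceed that of $F_3$ by a factor linear in $|N|$ (Proposition 2).
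3) As the main tool, we replace the $k^3$ inequalities that bound a min-plus product of two $k\times k$ Monge matrices by a linear system of size $O(k^2\log k)$ (Proposition 3).

Several ingredients come from graph algorithms. Monge tables of boundary distances are used in [10], and our decomposition of a Monge product is in the spirit of [11]. Pushing preflows to the boundaries of a recursive decomposition comes from the all-sinks flow algorithm of [12]. Homology modulo two is used for cuts on surfaces in [13], and shortcutting is used to formulate cut problems in [14]. An algorithm can branch on the capacities, whereas a formulation must be fixed before they are known, so the running times in these works do not yield size bounds.

Section II explains the difficulty, Section III fixes the notation, and Section IV presents the formulations. Section V contains the proofs, and Section VI concludes.

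## II. MOTIVATION

An ICI model imposes the IE constraint once per island, and a BSA model imposes it once per time step. In the experiments of [1], $F_2$ was too large to be practical, so the strong relaxation had to be imposed through solver callbacks.

Some assumption on the network is needed, at least for the directed relaxation. On a complete network, one of its faces projects onto the spanning tree polytope, which requires $\Omega(|N|^3/\log^7|N|)$ inequalities [15]. The geographic layout of transmission systems suggests near-planarity as that assumption.

Our approach is to divide the network recursively and to summarize a region with $k$ boundary branches by a $k\times k$ table of variables. Combining two tables in the obvious way takes $k^3$ inequalities, which is already $|N|^{3/2}$ at the top of the recursion. We reduce this to nearly $k^2$.

## III. NOTATION

As in [1], $u_i$, $u_{ij}$ and $u_g$ are the statuses of bus $i$, branch $(ij)$ and generator $g$. The set $G(S)$ contains the generators at the buses in $S$, $\delta(S)$ contains the edges with one end in $S$, and $\delta^-(S)$ contains the arcs entering $S$. We write $x(B)=\sum_{e\in B}x_e$, and $[\cdot]$ is the indicator of a condition. Constants in $O(\cdot)$ may depend on a fixed bound $\eta$ on the orientable genus.

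The *size* of a linear system is its total number of variables, constraints and nonzeros. A system *accepts* values of its named variables if they can be completed by values of its auxiliary variables.

A *table* is a matrix with ordered index sets. It is *submodular* if $T(x,y)+T(x+1,y+1)\le T(x+1,y)+T(x,y+1)$, *supermodular* if $-T$ is submodular, and *Monge* if it is either. Reversing one index exchanges the two types. We use two results of Topkis [16]. Partial minimization of a submodular function on a sublattice of a product of chains preserves submodularity. On a full product of chains, the largest minimizer is nondecreasing in the remaining variables.

## IV. FORMULATIONS

All formulations have binary $\mathbf u$ and include

$$u_g\le u_i\ \ (g\in G(i)),\qquad u_{ij}\le u_i,\quad u_{ij}\le u_j\ \ ((ij)\in E).\tag{1}$$

The relaxation $\mathrm{LP}(F)$ allows $\mathbf u$ to range over the unit cube and is projected onto $\mathbf u$. For a graph on $V$ with arc capacities $y\ge0$, supplies $s\ge0$ and demands $d$, the *cut conditions* are

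$$s(S)+y(\delta^-(S))\ge d_v,\qquad v\in S\subseteq V.\tag{2}$$

An undirected capacity applies to both directions.

### A. Cut-Set Formulation

Formulation $F_3$ imposes (2) with capacities $u_{ij}$, supplies $s_i=u(G(i))$ and demands $d_i=u_i$.

### B. Walk Formulation

Let $A\subseteq N$ be such that the network without $A$ has genus at most $\eta$. For that graph, Proposition 7 provides a system $\mathcal W(x,s,d)$ that implies (2) for undirected capacities $x$.

Merge parallel branches by adding their variables. Add a root $t$, joined to each bus $i$ by an edge with $u_{ti}=u(G(i))$, and let $Z=A\cup\{t\}$. For every pair $p=\{a,b\}\subseteq Z$, with $a=b$ allowed, introduce variables $x^p_e\ge0$ on the edges that avoid $Z\setminus p$. Introduce also variables $d^p_i\ge0$ on the buses, with $d^p_i=0$ for $i\in A$. Formulation $F_5$ requires the following:

1) $\sum_px^p_e\le2u_e$ for every edge $e$.
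2) For $a\ne b$, the capacities $x^p$ carry an $a$–$b$ flow of a variable value $z_p$.
3) $\mathcal W(x^p,s^p,2d^p)$ holds on $N\setminus A$, where $s^p_i=\sum_{a\in p}x^p_{ai}$.
4) For every bus $i$, an auxiliary graph on $Z\cup\{i\}$ carries a $t$–$i$ flow of value $2u_i$. In this graph, each pair $p$ contributes two edges $ai$ and $bi$ of capacity $d^p_i$. If $a\ne b$, it also contributes an edge $ab$ of capacity $z_p-d^p_i\ge0$.

### C. Directed Cut-Set Formulation

Following [3], [4], introduce nonnegative variables $y$ with

$$y_{ij}+y_{ji}\le u_{ij},\qquad y_g\le u_g,\qquad y(\delta^-(i))+y(G(i))=u_i.\tag{3}$$

Formulation $F_6$ imposes (3), together with (2) for capacities $y$, supplies $y(G(i))$ and demands $u_i$.

## V. THEORETICAL RESULTS

### A. Formulation Strength and Size

We first derive the two main results from Propositions 7 and 9, which are proved in the rest of the section.

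**Proposition 1.** *Suppose that the network without $A$ has genus at most $\eta$. Then $F_5=F_3$ and $\mathrm{LP}(F_5)\subseteq\mathrm{LP}(F_3)=\mathrm{LP}(F_2)$. The size of $F_5$ is $O((|A|+1)^2|N|\log^3|N|+|E|+|G|)$.*

*Proof.* There are $O((|A|+1)^2)$ pairs. By Proposition 7, each contributes $O(|N|\log^3|N|)$ to the size.

**Part 1.** $\mathrm{LP}(F_5)\subseteq\mathrm{LP}(F_3)$

Let $i\in S\subseteq N$, and consider the cut that $S$ defines in the auxiliary graph of $i$. A pair $p$ contributes $0$ if both $a$ and $b$ lie in $S$, $z_p$ if exactly one does, and $2d^p_i$ if neither does. By requirements 2 and 3, this contribution is at most $x^p(\delta(S))$. Requirements 4 and 1 now give $2u_i\le2u(\delta(S))$, where $\delta(S)$ includes the root edges. This is the inequality of $F_3$.

**Part 2.** $F_3\subseteq F_5$

Take a tree of energized edges that spans $t$ and the energized buses. Double it to obtain a closed walk, and cut this walk at its visits to $Z$. Let $z_p$ count the pieces with ends $p$, and let $x^p$ count their edge traversals. For each energized bus $i\notin A$, choose one piece through $i$ and set $d^p_i=1$ for its pair. All other $d^p_i$ are zero.

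Requirements 1 and 2 are immediate. Requirement 3 follows from Proposition 7, applied to the pieces with their end vertices removed. For energized $i$, the closed walk induces a closed walk through $t$ and $i$ within the capacities of the auxiliary graph. This gives requirement 4. $\square$

**Proposition 2.** *For planar networks, both $\mathrm{LP}(F_3)$ and $\mathrm{LP}(F_6)$ are projections of linear systems of size $O(|N|\log^2|N|+|E|+|G|)$. Moreover, $F_6=F_3$ and $\mathrm{LP}(F_6)\subseteq\mathrm{LP}(F_3)$. With one bus required to be energized, the two LP bounds can differ by a factor of at least $(|N|-3)/2$ on planar networks.*

*Proof.* The size bound is Proposition 9. The inclusion follows from (3). A point of $F_3$ lifts to $F_6$ by directing a spanning tree of each island away from one energized generator.

Now take buses $1,2,3$ with a single generator at bus $1$. Join $1$ to $2$, and $2$ to $3$, by $k$ paths of length two each. Minimize $u_2$ subject to $u_3=1$. Setting $u_1=u_3=u_g=1$ and all other variables to $1/k$ is feasible in $\mathrm{LP}(F_3)$. For $\mathrm{LP}(F_6)$, let $S$ consist of $2$, $3$ and the buses between them. Every arc entering $S$ enters bus $2$, so (2) and (3) give $u_2\ge1$. $\square$

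### B. Inequalities Between Tables

Consider tables with at most $k$ rows and columns, and the family of inequalities

$$\Phi=T_1(x_1,x_2)+T_2(x_2,x_3)+\dots+T_r(x_r,x_1)\ge0\quad\text{for all }x_1,\dots,x_r.\tag{4}$$

Call $\Phi$ *locally nonnegative* if there are vectors $\varphi_t$ with $T_t(x_t,x_{t+1})\ge\varphi_{t+1}(x_{t+1})-\varphi_t(x_t)$ for all $t$ modulo $r$. This is a system of size $O(k^2)$ that implies (4).

For $r=3$, the system is feasible whenever $\Phi$ can be written as a sum of three nonnegative tables. Indeed, if three tables sum to zero identically, fixing one variable at a time shows that they have the form $\varphi_{t+1}-\varphi_t$.

**Proposition 3.** *For $r=3$, there is a system of size $O(k^2\log k)$ that implies (4) and accepts all tables that satisfy (4) with $T_1$ and $T_2$ submodular.*

*Proof.* **Part 1.** *Decomposition of $\Phi$*

Write the indices as $x,y,z\in\{1,\dots,k\}$; smaller ranges are treated identically. After subtracting a nonnegative table, we may assume $T_3(z,x)=-\min_y(T_1(x,y)+T_2(y,z))$.

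Extend $T_2(y,\cdot)$ linearly between integers. Let $y^*(x,t)$ be the largest minimizer of $T_1(x,\cdot)+T_2(\cdot,t)$, which is nondecreasing in $x$ and $t$. Put $\beta_q(t)=\partial_tT_2(q,t)-\partial_tT_2(q+1,t)\ge0$.

Fix $x,y$, and let $f(t)\ge0$ be the excess of $T_1(x,y)+T_2(y,t)$ over the minimum. At all but finitely many $t$,

$$f'(t)=\sum_q\beta_q(t)\big([y\le q<y^*(x,t)]-[y^*(x,t)\le q<y]\big).$$

Thus $f$ is first nonincreasing and then nondecreasing, and

$$\Phi(x,y,z)=\min_tf+\int_1^z\sum_q\beta_q[y\le q<y^*]\,dt+\int_z^k\sum_q\beta_q[y^*\le q<y]\,dt.$$

The first term is a nonnegative table in $(x,y)$. For fixed $q$ and $t$, the condition $y^*(x,t)>q$ says that $x$ exceeds a threshold.

Now reverse the order of $y$ and write $a=(x,y,z)$. We have expressed $\Phi$ as a sum of nonnegative tables and nonnegative multiples of the functions

$$f_b(a)=[a_i>b_i\text{ for all }i]+[a_i<b_i\text{ for all }i],$$

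where each $b_i\in\{\tfrac12,\tfrac32,\dots,k+\tfrac12\}$.

**Part 2.** *The system*

Let $J$ be least with $2^J>k$. A *cell of level $j$* is the set of integer points in $2^jc+[0,2^j)^3$, for $c\in\mathbb Z^3$. Consider the cells in $[0,2^J)^3$, and identify those whose vectors $c$ differ by a multiple of $(2,2,2)$. This leaves $O(4^{J-j})$ cells of level $j$. Give each three $2^j\times2^j$ tables of variables, one for each pair of coordinates, and let $\Phi_j$ be their sum.

We require that $\Phi-\Phi_J$ be locally nonnegative, that $\Phi_j-\Phi_{j-1}$ be locally nonnegative on the eight subcells of every cell of level $j$, and that $\Phi_0\ge0$. Corresponding subcells of identified cells are identified, so each level has size $O(4^J)$. Summing the requirements gives $\Phi\ge0$.

**Part 3.** *Acceptance*

The system is homogeneous, so by Part 1 it suffices to treat $\Phi=f_b$. For an integer $\theta$, define, with indices modulo 3,

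$$h_\theta(a)=[\min_i(a_i-b_i)<\theta<\max_i(a_i-b_i)]=\sum_{i=1}^3[a_i-b_i<\theta]\,[a_{i+1}-b_{i+1}>\theta].$$

Let $\Delta^j=\lfloor a/2^j\rfloor-\lfloor b/2^j\rfloor$. Let $w_j(a)=1$ if the entries of $\Delta^j$ differ by at most one, and $w_j(a)=0$ otherwise. Each entry of $\Delta^j$ is half the corresponding entry of $\Delta^{j-1}$, rounded up or down. Hence $w_{j-1}\le w_j$. Set

$$\Phi_j=w_j\cdot\Big(1-\sum_{\theta\in2^{j+1}\mathbb Z}h_\theta\Big).$$

This is a sum of three tables on each cell, and it respects the identifications.

If the entries of $\Delta^j$ lie in $\{m,m+1\}$, then every $a_i-b_i$ lies strictly between $(m-1)2^j$ and $(m+2)2^j$. So at most one value of $\theta$ contributes on such a cell. In particular $\Phi_0\ge0$ and $\Phi_J=f_b$. On a cell of level $j-1$ there are three cases:

1) If $w_j=0$, then $\Phi_j-\Phi_{j-1}=0$.
2) If $w_{j-1}=1$, the difference is a sum of functions $h_\theta$, hence of nonnegative tables.
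3) Otherwise the difference is $1-h_\theta=[\text{all }a_i-b_i>\theta]+[\text{all }a_i-b_i<\theta]$. The entries of $\Delta^{j-1}$ are not all equal, so one of them differs from $\theta/2^{j-1}$. For that coordinate, $a_i-b_i-\theta$ has constant sign on the cell. The difference is then a nonnegative table in the other two coordinates. $\square$

**Proposition 4.** *For $r\in\{3,4\}$, there is a system of size $O(k^2\log k)$ that implies (4) and accepts every sum of tuples $(T_1,\dots,T_r)$ of the following kind. Each tuple satisfies (4), and either all its tables but one are Monge, or one table has the form $f(x)+g(y)$.*

*Proof.* Write the tuple of variables as a sum of $O(1)$ new tuples, and impose one system on each.

One tuple is required to be locally nonnegative. This covers the second alternative: if $T_r=f(x_r)+g(x_1)$, take $\varphi_1=g$ and $\varphi_{t+1}=\min_{x_t}(\varphi_t+T_t)$ for $t<r$.

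There is one further tuple for each choice of the exceptional table, say $T_r$, and of the Monge types of the others. Reverse indices to make these types submodular. For $r=3$, apply Proposition 3. For $r=4$, introduce a table $T(x_1,x_3)$ and apply Proposition 3 to $T_1+T_2-T$ and to $T+T_3+T_4$. The submodular table $T=\min_{x_2}(T_1+T_2)$ is accepted by both. $\square$

### C. Network Decomposition

Consider an $n$-vertex graph of genus at most $\eta$. Merge parallel edges. Then add edges and vertices with zero capacity, supply and demand to obtain a triangulation of a surface of genus at most $\eta$ with $O(n)$ triangles. Assign each vertex and each edge to one incident triangle.

Triangles are adjacent if they share an edge. For a set $X$ of triangles, $\partial X$ is the set of edges with exactly one side in $X$, and their endpoints are the *boundary vertices*. The *holes* of $X$ are the components of its complement. On the sphere, $X$ is a *disc* if it and its complement are nonempty and connected, in which case $\partial X$ is a simple cycle.

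**Proposition 5.** *(a) The set of triangles can be split recursively into two connected regions, down to single triangles, so that every region has $O(1)$ holes and $\sum_R|\partial R|^2=O(n\log n)$.*

*(b) On the sphere, there is a family of discs that contains every triangle and its complement, and in which every member other than a triangle is the disjoint union of two members $X_1,X_2$. Over these unions, $\sum(|\partial X_1|+|\partial X_2|)^2=O(n\log n)$.*

*Proof.* **Part 1.** *One split*

Let a connected region have $w\ge2$ triangles, with weights in $[0,3]$ of total $\Omega$. We split it into two connected parts of weight at most $\frac34\Omega+3$ each, with $O(\sqrt w)$ common edges. If $\Omega\le12$, split off a leaf of a spanning tree of the adjacency graph.

Otherwise, note that the adjacency graph has maximum degree three. A $w$-vertex graph of genus $\eta$ becomes planar after deleting $O(\sqrt{\eta w})$ vertices [17]. So we can delete $O(\sqrt w)$ edges and restore some as bridges to obtain a connected planar spanning subgraph. It suffices to split this subgraph.

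If a bridge has weight at least $\Omega/4$ on both sides, cut it. Otherwise all bridges point, by their heavier sides, to one 2-edge-connected component. This component is not a single vertex, and so it is 2-connected. Move the weight of each pendant part to its point of attachment, which then has weight below $\Omega/2$.

By Miller's theorem [18], a 2-connected plane graph with $O(w)$ vertices, bounded face sizes and no face heavier than $\frac23\Omega$ has a simple cycle of length $O(\sqrt w)$ with weight at most $\frac23\Omega$ on each side. Applied to the dual of the component, this gives the split.

**Part 2.** *Proof of (a)*

As in [19], use three weights in rotation. They count triangles, boundary edges and holes, where each hole is charged to one adjacent triangle.

The depth is $O(\log n)$. A child has at most one hole beyond those charged to it, so the number of holes stays bounded. Let $B_l$ be the Euclidean norm of the vector $(|\partial R|)$ over the regions at depth $l$. Then $B_{l+1}\le B_l+O(\sqrt n)$ always, and $B_{l+1}\le0.9B_l+O(\sqrt n)$ when boundary edges are balanced. Hence $B_l^2=O(n)$.

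**Part 3.** *Proof of (b)*

For a split $R=X\cup Y$, let $Z_1,\dots,Z_h$ be the holes of $R$ adjacent to both children. Add every other hole to the child adjacent to it, obtaining $\bar X$ and $\bar Y$. Call $\bar X,\bar Y,Z_1,\dots,Z_h$ the *parts* of the split. Our family consists of all discs that are unions of parts of one split. Each split gives $O(1)$ discs, with boundaries in $\partial X\cup\partial Y$. If $X$ is a triangle, then $\bar X=X$, so $X$ and its complement are included.

A disc made of several parts is a union of two discs of the same split. To see this, remove $\bar Y$ if the disc contains both $\bar X$ and $\bar Y$, and remove some $Z_i$ otherwise.

A single part is a hole of a region or the complement of one. For the complement of a hole, take a lowest region with that hole. Either the region is a triangle and equals the complement, or the hole is some $Z_i$ of its split and the complement has several parts. For a hole, take a highest region $X$ with that hole. In the split of its parent, the hole is $\bar Y\cup Z_1\cup\dots\cup Z_h$. This has several parts or equals $\bar Y$, the complement of a hole. $\square$

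### D. Networks of Bounded Genus

We first describe algebraically how a folded piece of boundary is closed up.

*Terminals* occupy $k$ positions on a line and form $O(1)$ *groups*. Each group has one terminal at each position of an interval. One group, the *seam*, consists of $-m,\dots,-1,1,\dots,m$ and shares no position with the other, *outer*, groups. Let $H$ be a $\mathbb Z_2$-vector space of bounded size.

A *chord* $(x,y,\alpha)=(y,x,\alpha)$ joins two terminals and has a *label* $\alpha\in H$. A *link* joins seam terminals $x$ and $-x$. A *route* alternates chords and links, uses each link at most once, and either joins two outer terminals or is closed. Its label is the sum of its chord labels. Its cost under a table $D$ is the sum of $D$ over its chords.

A *strand* has two *ends* $t_1,t_2$, located in gaps of the line, a linear map $c:H\to\mathbb Z_2$, and a function

$$\lambda(x)=[x>t_1]+[x>t_2]+\omega(x)\pmod 2,$$

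where $\omega$ is constant on each group. An end is *inner* if it lies between two seam terminals, and *outer* otherwise. We require $\omega=0$ when both ends are inner. The *parity* of the strand on a chord is $\lambda(x)+\lambda(y)+c(\alpha)$, read as $0$ or $1$. The table of a family of strands is the sum of their parities.

A family is *paired* if its inner ends are matched, with matched ends in equal or mirror-image gaps, so that the strands join into sequences that start and finish at outer ends. Adding $\lambda$ and $c$ along a sequence gives a *merged* strand. Its function $\lambda$ satisfies $\lambda(x)=\lambda(-x)$ on the seam, and its parity on a chord is at most the sum of the constituent parities.

**Proposition 6.** *There is a system of size $O(k^2\log^2k)$ in $D$, $D'$ and $C$ with the following properties.*

*(a) Every route from $i$ to $j$ with label $\alpha$ costs at least $D'(i,j,\alpha)$, and every closed route with label $\alpha$ costs at least $C(\alpha)$.*

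*(b) The system accepts whenever $D$ is the table of a paired family, $D'$ is the table of its merged strands, and $C(\alpha)$ counts the merged strands with $c(\alpha)=1$.*

*Proof.* **Part 1.** *The recursion*

Always impose $D'\le D$ on outer chords. For $m=1$, impose the $O(k^2)$ inequalities in (a) directly. They hold for the tables in (b), since a sum modulo two is at most the ordinary sum.

For $m>1$, form a smaller instance with the same seam. Its outer terminals are $(a,\alpha)$, for $a$ in the seam and $\alpha\in H$. They are positioned on one copy of the seam and grouped by $\alpha$. Let $M$ and $M'$ be the input and output tables of this instance.

Treat the smaller instance by two recursive calls. The first has seam $\{x:|x|\le\lfloor m/2\rfloor\}$, with all other terminals outer. Its output table is the input of the second, whose seam is the remainder and whose output is $M'$. Require $C$ to be at most the closed-route bounds of both calls.

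With a new table $F$, impose for all outer $i,j$, all seam terminals $a,b$ and all labels:

$$M(a,b,\alpha)\le D(a,b,\alpha),\qquad F(i,a,\alpha)+M((a,\alpha),a,\alpha)\le D(i,a,\alpha),\tag{5}$$

$$D'(i,j,\alpha)\le F(i,a,\alpha_1)+M'((a,\alpha_1),(b,\alpha_2),\alpha)+F(j,b,\alpha_2).\tag{6}$$

The two calls give (a) for the smaller instance, by cutting a route at the links of the second call. Replacing the first and last chords of a route as in (5), and applying (6), gives (a) for the original instance.

For (b), transfer each strand to the smaller instance. Keep $c$, keep $\lambda$ on the seam, and set

$$\lambda(a,\alpha)=\begin{cases}\lambda(a)+c(\alpha)&\text{if the strand has an outer end,}\\0&\text{otherwise.}\end{cases}$$

The results are strands with the same inner ends and the same pairing. After merging in the first call, a strand with two ends inside the remaining seam still has $\omega=0$. So both calls accept by induction.

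Let $F$ be the table of the original strands that have an outer end. Then (5) holds with equality. For each sequence, the parities that it contributes to the right side of (6) add up, modulo two, to its parity on the left. Hence (6) holds for each sequence separately.

**Part 2.** *Imposing (6)*

Fix the labels and the groups of $i$ and $j$. Then (6) has the form (4) with $r=4$. Number the outer positions and the seam positions separately.

For every $l\ge1$, take all pairs $U,V$ of dyadic intervals of length $2^l$, with $U$ outer and $V$ in the seam. Apply Proposition 4 to the boxes where $i,j\in U$ and $a,b$ lie in opposite halves of $V$. Apply it also to the boxes where $a,b\in V$ and $i,j$ lie in opposite halves of $U$. Impose directly the cases where $a=b$ and $i,j$ have the same position. This covers every quadruple, and the total size is $\sum_lO((k/2^l)^2\,4^l\,l)=O(k^2\log^2k)$.

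We check that each sequence contributes a tuple of the kind in Proposition 4. If it consists of one strand, its contribution to $F(i,a,\alpha_1)$ does not depend on $a$, and we are done.

Otherwise its first strand has an outer end $p$ and an inner end $p'$, and its last strand has corresponding ends $q$ and $q'$. Its contribution to $M'$ depends only on comparisons with $p',q'$, and its contribution to $D'$ only on comparisons with $p,q$. Its contribution to $F(i,a,\alpha_1)$ is a function of $([i>p],[a>p'])$ plus a function of $([i>q],[a>q'])$. The same holds for $(j,b)$.

Consider a box where $a,b$ lie in opposite halves of $V$. Unless each half contains one of $p',q'$, the contribution to $M'$ depends on one variable only. If each half contains one, then each of the three contributions on the right of (6) has at most one nonzero mixed second difference, and is therefore Monge. The other boxes are symmetric, with $D'$ in place of $M'$.

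Finally, both recursive calls have $O(m)$ positions, a bounded number of groups and half the seam. The sizes therefore decrease geometrically over the levels of the recursion. $\square$

**Proposition 7.** *For an $n$-vertex graph of genus at most $\eta$, there is a system $\mathcal W(x,s,d)$ of size $O(n\log^3n)$ that implies (2) for undirected capacities $x$. It accepts $(x,s,d)$ whenever there is a finite family of walks such that each edge $e$ is traversed at most $x_e$ times, at most $s_v$ walk ends lie at $v$, and $d_v\le2[v\text{ is visited}]$.*

Here every walk has two ends, even if it consists of a single vertex.

*Proof.* **Part 1.** *Traces and threads*

A *patch* is the surface obtained by gluing a set of triangles along some of their common edges. Its terminals are the unglued sides, and its *corners* are the vertices on its boundary. A set $X$ of triangles is viewed as the patch with all common edges glued.

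The *medial graph* joins the midpoints of the three sides in each triangle. Given a vertex set $S$, keep the medial segments that join two sides in $\delta(S)$. They form disjoint cycles and paths between terminals, which we call the *traces* of $S$.

A *thread* is a walk between corners whose internal vertices are interior and whose edges are assigned to triangles of the patch. Its parity on a medial segment in a triangle $\tau$ counts, modulo two, its traversals of those edges assigned to $\tau$ that the segment touches. Extend this additively to medial walks. For a thread from $v$ to $v'$, the parities on the traces of $S$ add up, modulo two, to its number of traversals of $\delta(S)$. Hence

$$\sum_{\text{traces }\gamma}\text{parity on }\gamma\ \ge\ \big|[v\in S]-[v'\in S]\big|.\tag{7}$$

The parity is zero on the medial cycle inside a triangle and on the medial cycle around an interior vertex. It therefore depends only on the *class* of a medial walk, meaning its ends and its $\mathbb Z_2$-homology class. On the medial path around a corner, the parity counts the ends of the thread at that corner.

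Divide the terminals into groups that are consecutive along the boundary, and list the groups on a line. Let $H$ be the first $\mathbb Z_2$-homology group relative to the first terminals of the groups. To label a medial path, extend both its ends around corners to these first terminals and take the resulting element of $H$. Every thread is then a strand, with $\lambda(x)$ counting its ends between $x$ and the first terminal of the group of $x$.

Suppose that a patch has $k$ terminals, and that its number of boundary components and its homology are bounded. Then it has $O(k^2)$ classes and $O(k^2)$ *types* of threads, where a type specifies the ends and the parities. For weights $z$ on the types, let $D_z(\gamma)$ be the weighted sum of the parities on $\gamma$. For fixed $c$, a parity depends on $O(1)$ comparisons involving the two ends. So each entry of $D_z$ is a signed sum of $O(1)$ two-dimensional prefix sums of $z$, and $D_z$ is defined by a system of size $O(k^2)$.

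**Part 2.** *Gluing*

The *pieces* are the proper regions of Proposition 5(a) and their complements. A region is the union of its children. The complement of a child is the union of its sibling and the complement of its parent. Thus every piece other than a triangle is a union $X=X_1\cup X_2$ of smaller pieces.

Let $K$ be the graph formed by the $k$ edges of $\partial X_1\cup\partial X_2$. It has minimum degree at least two and $O(1)$ faces. The Euler characteristics of these faces are at most one each and sum to at least $2-2\eta+|E(K)|-|V(K)|$. Hence they are all bounded, and so is $|E(K)|-|V(K)|$. The patches therefore satisfy the bounds of Part 1, and $K$ consists of $O(1)$ paths, possibly closed, whose internal vertices have degree two.

Glue the common edges of $X_1$ and $X_2$ one path $e_1,\dots,e_l$ at a time. First glue $e_1$, then $e_2,\dots,e_{l-1}$ together, and then $e_l$. The middle step preserves the topology, so all intermediate patches satisfy the same bounds. Give each of them a table indexed by its classes.

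A trace crosses a single edge at most once. When one edge is glued, we therefore bound each new entry by the total entry of any one or two old classes that form it. This takes $O(k^2)$ inequalities.

In the middle step, the sides of $e_2,\dots,e_{l-1}$ form one boundary interval, folded at its center. Use it as the seam in Proposition 6. Bound the input entries by the corresponding old entries, leaving free any chord that represents no class. Bound each new entry by the outputs for the routes that represent it, and by the entries of any old closed classes that represent it.

The resulting system has size $O(k^2\log^2k)$. For every $S$, it implies that the total input entry over the traces in $X_1$ and $X_2$ is at least the total output entry over the traces in $X$. It accepts $(D_{z'},D_z)$ whenever $z$ counts threads of $X$ and $z'$ counts the threads obtained by cutting them at the boundary vertices of $X_1$ and $X_2$. Indeed, the cut ends at the vertices closed in a middle step form a pairing.

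**Part 3.** *The system*

Each piece has variables $z\ge0$ on its thread types and $r$ on its boundary vertices, with $r=0$ elsewhere. For a triangle, the threads are its assigned edges $e$, and we impose $z(e)\le x_e$. We impose $r(v)\le s_v$ at its assigned vertices and $r(v)=0$ at the others.

For $X=X_1\cup X_2$, orient each thread type of $X_1$ and $X_2$, and introduce $z'_1,z'_2\ge0$ and signed flows $w_1,w_2$ on these types. With $\operatorname{in}(v)$ denoting the net inflow at $v$, impose

$$z'_i+|w_i|\le z_i,\qquad r(v)\le r_1(v)+r_2(v)+\operatorname{in}(v)\quad(v\in V(K)).\tag{8}$$

Add the gluing system with input $D_{z'}$ and output $D_z$.

Finally, for each vertex $v$, impose a new copy of (8) for its triangle and the complement of that triangle, with $r$ replaced by $d_v$ at $v$ and by zero elsewhere. By Proposition 5(a), the total size is $O(n\log^3n)$.

Fix $S$. The edges and vertices assigned to a piece contribute at least $r(S)+\sum_\gamma D_z(\gamma)$ to the left side of (2), where $\gamma$ ranges over the traces in the piece. This is clear for a triangle. It passes to unions by (7), (8) and Part 2. The final copy of (8) then gives (2) for each $v\in S$.

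**Part 4.** *Acceptance*

For each piece, let $z$ count the subwalks inside it between consecutive visits to its boundary vertices. Let $r(v)$ count the walk ends, at vertices assigned to the piece, from which $v$ is the first boundary vertex reached along the walk.

In a union, let $z'$ count the threads that make up the threads of $X$. For each end counted by $r$, send one unit of flow along the walk from its first boundary vertex of $X_i$ to its first boundary vertex of $X$. These portions are disjoint from each other and from the threads of $X$. So (8) holds, and the gluing system accepts.

In the final copy for a visited vertex $v$, choose one walk through $v$. Send its two ends to its first and last visits to $v$. For an unvisited vertex, use zero flow. $\square$

### E. Planar Networks

On the sphere we can handle arbitrary directed capacities exactly. Each medial segment now has a length in each direction.

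**Proposition 8.** *Let a disc $X$ be the disjoint union of discs $X_1$ and $X_2$, with $k=|\partial X_1|+|\partial X_2|$. There is a system of size $O(k^2\log k)$ in tables $D_{X_1},D_{X_2}\ge0$ and $D_X$, indexed by ordered pairs of boundary edges, with the following properties.*

*(a) If a simple medial path between edges $e,e'\in\partial X$ is cut at the edges common to $X_1$ and $X_2$, then $D_X(e,e')$ is at most the sum of the entries of its pieces.*

*(b) For any nonnegative lengths, the system accepts the distance tables of the three medial graphs.*

*Proof.* **Part 1.** *The system*

The discs meet in a path $e_0,\dots,e_m$. Glue $e_0$ first. Number the terminals $1,\dots,L$ around the resulting disc, so that the two sides of $e_p$ are $p$ and $L+1-p$.

Let $D_0(i,j)$ be the given entry if $i$ and $j$ belong to the same disc. Otherwise let it be the sum of the entries for $(i,e_0)$ and $(e_0,j)$. Put $B_p=\{p+1,\dots,L-p\}$. For $p<q$, the set $B_p\setminus B_q$ consists of a lower and an upper interval.

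We define a recursive call $(p,q)$. Its input is a table $D_p$ on $B_p\setminus B_q$, and its outputs are tables $W^+_{pq}$ and $W^-_{pq}$ on the same set. If $q=p+1$, impose $W^\pm_{pq}\le0$.

Otherwise let $r=\lfloor(p+q)/2\rfloor$, $I=B_p\setminus B_r$ and $J=B_r\setminus B_q$. Make the calls $(p,r)$ and $(r,q)$, the latter on a new table $D_r$. Let $\sigma(x)$ be $+$ on the upper interval of $J$ and $-$ on the lower one. With new tables $P$ and $Q$, impose for $a,b\in I$, $x,y\in J$, $a',b'\in I\cup J$ and both signs $\sigma$:

$$D_r(x,y)\le D_p(x,y),\tag{9a}$$
$$D_r(x,y)\le D_p(x,a)+W^\sigma_{pr}(a,b)+D_p(b,y)\quad\text{if }\sigma\cdot(y-x)\ge0,\tag{9b}$$
$$P(x,x)\le0,\qquad P(a,x)\le W^{\sigma(x)}_{pr}(a,b)+D_p(b,x),\tag{9c}$$
$$Q(y,y)\le0,\qquad Q(y,b)\le D_p(y,a)+W^{-\sigma(y)}_{pr}(a,b),\tag{9d}$$
$$W^\sigma_{pq}(a,b)\le W^\sigma_{pr}(a,b),\tag{9e}$$
$$W^\sigma_{pq}(a',b')\le P(a',x)+W^\sigma_{rq}(x,y)+Q(y,b').\tag{9f}$$

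At the top, make the call $(0,m)$ and impose (9a) and (9b) with $p=0$, $r=m$, $J=B_m$ and $D_m=D_X$. If $m=0$, simply impose $D_X\le D_0$.

The families with three or four indices are imposed through Proposition 4, separately for each choice of intervals. When $x$ and $y$ share an interval in (9b), the entries of $D_r$ excluded by the sign condition are replaced by free variables. A call with $q-p=l$ adds size $O(l^2\log l)$, so the total is $O(k^2\log k)$.

**Part 2.** *Proof of (a)*

A *$p$-walk* alternates chords, with costs $D_0$, and zero-cost links between the two sides of one of $e_1,\dots,e_p$. Assume that $D_p$ is a lower bound for the $p$-walks between terminals of $B_p\setminus B_q$ that begin and end with chords. We show by induction that $W^\pm_{pq}$ are lower bounds for the $q$-walks between these terminals that begin and end with links.

The case $q=p+1$ holds because costs are nonnegative. Otherwise, cut an $r$-walk between terminals of $J$ at its first and last links in $I$. By (9a) and (9b), the assumption holds for the call $(r,q)$.

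Now take a $q$-walk that begins and ends with links. If it has no link in $J$, use (9e). Otherwise cut it before its first and after its last link in $J$. The initial part is empty, or it can be cut after its last link in $I$, so $P$ bounds its cost by (9c). Likewise $Q$ bounds the final part, and (9f) applies. The constraints at the top now give (a).

**Part 3.** *Proof of (b)*

Let $D_p$ be the true distance table on $B_p$ after $e_0,\dots,e_p$ are glued. With $i,j$ ranging over $B_q$, set

$$W^\sigma_{pq}(a,b)=\max_{\sigma\cdot(j-i)\ge0}\big(D_q(i,j)-D_p(i,a)-D_p(b,j)\big),$$

$$P(a,x)=\max_i\big(D_r(i,x)-D_p(i,a)\big),\qquad Q(y,b)=\max_j\big(D_r(y,j)-D_p(b,j)\big).$$

Inequalities (9a)–(9e) follow from these definitions, $B_q\subseteq B_r$ and $D_q\le D_r\le D_p$. For (9f), add and subtract $D_r(i,x)+D_r(y,j)$ inside the maximum. For $q=p+1$, the bound $W\le0$ is the triangle inequality through the glued edge.

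The terminals $B_p$ lie in order around a disc, so medial paths with interleaved ends meet. Exchanging their tails shows that $D_p$ is supermodular on each of the sublattices $\{i\le j\}$ and $\{i\ge j\}$. After reversing $a$ and $b$, each expression maximized above is supermodular for any fixed choice of intervals. Hence $W$, $P$ and $Q$ are Monge there.

It remains to choose the free entries in (9b). Extend $-D_r$ from its triangle by $\mu|x-y|$. For large $\mu$, the extension is submodular and the inequality stays valid. All families now meet the hypothesis of Proposition 4. $\square$

**Proposition 9.** *For a planar graph with $n$ vertices, the set of $(y,s,d)$ with $y,s\ge0$ that satisfy (2) is the projection of a system of size $O(n\log^2n)$.*

*Proof.* **Part 1.** *Summaries*

A *load* on a disc consists of nonnegative supplies at its vertices and, in each triangle, nonnegative capacities on the six arcs between the corners. Its *cut function* is the left side of (2). The original load takes $y$ and $s$ on the assigned edges and vertices.

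The length of a directed medial segment is the capacity, in its triangle, from the corners on its right to the corners on its left. Direct the traces of $S$ so that $S$ lies on their left. Their total length is then the capacity entering $S$.

A *summary* of a disc is a vector $r$ on its boundary vertices and a table $D$ on its boundary edges. Its *value* at $S$ is $r(S)+\sum D(e,e')$, summed over the open traces $e\to e'$.

Orient the boundary with the disc on its left, and let $e_v^+$ and $e_v^-$ be the edges leaving and entering $v$. For a vector $\pi$ on the boundary edges, put

$$r^\pi(v)=r(v)+\pi(e_v^+)-\pi(e_v^-),\qquad D^\pi(e,e')=D(e,e')-\pi(e)+\pi(e').$$

A trace starts at a boundary edge that leaves $S$ and ends at one that enters $S$. Therefore $(r^\pi,D^\pi)$ has the same value as $(r,D)$ at every $S$.

**Part 2.** *The system*

Give each disc of Proposition 5(b) a summary of variables. For a triangle, let $r$ be its original supply, and bound $D(e,e')$ by the length of the segment $e\to e'$.

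For $X=X_1\cup X_2$, introduce $\pi_1$ and $\pi_2$, extend the vectors $r$ by zero, and impose

$$D_{X_1}^{\pi_1}\ge0,\qquad D_{X_2}^{\pi_2}\ge0,\qquad r_X\le r_{X_1}^{\pi_1}+r_{X_2}^{\pi_2}.\tag{10}$$

Add the system of Proposition 8 for $D_{X_1}^{\pi_1}$, $D_{X_2}^{\pi_2}$ and $D_X$.

For each vertex $v$, impose a new copy of (10) for its triangle and the complement of that triangle, with $r_X$ replaced by $d_v$ at $v$ and by zero elsewhere. The total size is $O(n\log^2n)$.

By induction, the original cut function of each disc is at least the value of its summary. In a union, Proposition 8(a) accounts for the open traces, and newly closed traces have nonnegative cost by (10). The final copy of (10) gives (2).

**Part 3.** *Pushing flow*

Pushing $\varepsilon$ units from $v$ to $w$ in a triangle moves $\varepsilon$ units of supply from $v$ to $w$. It also moves $\varepsilon$ units of capacity from the arc $vw$ to the arc $wv$. The cut function does not change.

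Consider a flow in a disc, and let $g_\tau(v)$ be the net gain of $v$ within the triangle $\tau$. The length of a segment decreases by the total gain of the corners on its left. These changes are antisymmetric and sum to zero around the medial cycle inside each triangle. If interior vertices have zero total gain, the changes also sum to zero around each interior vertex. They are then of the form $\pi(e')-\pi(e)$.

Following the medial path around a boundary vertex $v$ gives $\pi(e_v^+)-\pi(e_v^-)=\sum_\tau g_\tau(v)$. Such a flow therefore changes the boundary supplies $r$ and the distances $D$ into $r^\pi$ and $D^\pi$.

**Part 4.** *Acceptance*

Let $(y,s,d)$ satisfy (2). We construct a load on each disc with two properties. It has no supply at interior vertices. For each prescribed intersection of $S$ with the boundary vertices, its minimum cut value equals that of the original load. The summary consists of its supplies and distances. On a triangle we use the original load.

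For $X=X_1\cup X_2$, the sum of the two constructed loads has the second property. Push a maximum flow from the supplies at interior vertices of $X$ to its boundary vertices. This flow has zero gain at the interior vertices of $X_1$ and $X_2$, so Part 3 provides $\pi_1$ and $\pi_2$.

Let $R$ be the set reachable from the remaining interior supplies along arcs of positive residual capacity. By maximality, $R$ contains no boundary vertex of $X$. No capacity leaves $R$, so replacing $S$ by $S\setminus R$ never increases a cut, with or without the supplies in $R$. Deleting those supplies therefore preserves the second property and establishes the first. The resulting summary satisfies (10), and Proposition 8(b) applies.

Finally, fix $v$ and add the loads of its triangle and of the complement. Every cut containing $v$ has value at least $d_v$. By the max-flow min-cut theorem, supplies can be pushed until $v$ holds at least $d_v$. Part 3 turns this flow into a solution of the final copy of (10). $\square$

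## VI. CONCLUSIONS

On networks of bounded genus, the strength of the cut-set formulation is available within a polylogarithmic factor of the size of the single-commodity formulation. The size remains subquadratic, apart from the input itself, when $o(\sqrt{|N|}/\log^{3/2}|N|)$ buses with arbitrary connections are added. On planar networks, the stronger directed relaxation also has a near-linear description. The ICI and BSA models of [1] can use these formulations directly, with one copy per island or time step.

The results are asymptotic. The constants are large and grow with the genus, and we make no claim about solution times. We have not determined whether the logarithmic factors are necessary, or whether the directed relaxation has near-linear size on surfaces other than the sphere.
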